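# Shift Happens, in One Line: A Short Proof that Adjustment Reduces Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the class distribution of a test set is known, a classifier's predictions can be adjusted to agree with it on average. Heiser, Allikivi and Kull proved that their bounded general adjuster (BGA) reduces any Bregman loss, and by at least as much as their unbounded general adjuster (UGA). We derive this theorem from a one-line inequality that serves for both adjusters. The proof needs no multipliers, no three-point identity and no optimality condition. It uses only that the loss is proper and continuous and that differences of losses are affine in the labels. The same line therefore applies to continuous proper losses directly, also when some adjusted probabilities are zero.

## 1 Introduction

A classifier is often deployed on a population whose class proportions differ from those of its training data. If the new proportions are known, a cheap repair is to move the predicted probabilities until their averages match them. Some individual predictions will get worse, so it is not obvious that the total loss goes down.

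Kull and Flach [7] showed that it does go down for Brier score under an additive correction, and for log-loss under a multiplicative one. Heiser et al. [5] extended this to Bregman divergences by choosing the closest adjusted predictions, either with a non-negativity constraint (BGA) or without one (UGA). Their main theorem states that BGA gains at least the divergence by which it moves the predictions, and at least as much as UGA. Their proof takes four lemmas, with Lagrange multipliers for UGA and the Karush–Kuhn–Tucker conditions for BGA. The theorem is an instance of the generalised Pythagorean theorem, for which shorter proofs are known, and we compare against those as well.

This note makes three contributions: (1) we prove the whole theorem from one inequality, read once with a positive and once with a negative step size; (2) we deduce the other two new theorems of [5], on coherence and uniqueness; (3) we show that the same inequality handles predictions on the boundary, where the Bregman divergence of [5] is undefined.

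Section 2 gives the definitions and reviews the known proofs. Section 3 contains the main proof and states its consequences. Section 4 shows by example why the assumptions are needed, and Section 5 concludes. The remaining proofs are in the Supplemental Material.

## 2 Background and Related Work

### 2.1 Bregman Divergences

There are $n$ instances and $k$ classes. Predictions and labels are $n\times k$ matrices, and $z_i$ denotes row $i$ of $z$. We follow the conventions of [5], with the prediction as the first argument.

**Definition 1 (Bregman Divergence).** Let $\Omega\subseteq\mathbb R^k$ be convex, and let $\phi:\Omega\to\mathbb R$ be strictly convex and differentiable on the relative interior $ri(\Omega)$. For $u\in ri(\Omega)$ and $v\in\Omega$ put
$$d_\phi(u,v)=\phi(v)-\phi(u)-\langle v-u,\nabla\phi(u)\rangle .$$

Fix the original predictions $p$. The total *loss* of predictions $b$ against labels $z$, and their *gain* over $p$, are
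$$D(b,z)=\sum_{i=1}^n d_\phi(b_i,z_i),\qquad G(b,z)=D(p,z)-D(b,z).$$
The main proof uses three properties.

- **(P) Properness.** $D(b,z)\ge 0$ and $D(b,b)=0$, because a convex function lies above its tangents.
- **(A) Affinity.** $G(b,z)$ is affine in $z$, because the terms $\phi(z_i)$ cancel.
- **(C) Continuity.** $D(b,z)$ is continuous in $b$, because a differentiable convex function on an open convex set is continuously differentiable [13, Corollary 25.5.1]. We apply this within the affine hull of $\Omega$.

We need (C) only along a line, and Supplement S.1 proves that case from scratch.

### 2.2 Adjusted Predictions and General Adjusters

For a class distribution $\pi$, the sets of adjusted and of bounded adjusted predictions are
$$Q_\pi=\Big\{z\in\mathbb R^{n\times k}\ \Big|\ \tfrac1n\textstyle\sum_i z_{ij}=\pi_j,\ \sum_j z_{ij}=1\Big\},\qquad Q^\square_\pi=\{z\in Q_\pi\mid z_{ij}\ge0\text{ for all }i,j\}.$$
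The first set is affine and the second is convex. Both contain every one-hot label matrix with class distribution $\pi$.

**Definition 2 (UGA and BGA [5]).** The outputs of the unbounded and bounded general adjusters are
$$a^\star=\operatorname*{arg\,min}_{z\in Q_\pi}D(p,z),\qquad a^\square=\operatorname*{arg\,min}_{z\in Q^\square_\pi}D(p,z).$$

As in [5], the arguments of $d_\phi$ are understood to lie in its domain. Thus labels and competitors in the minimisation have rows in $\Omega$. The matrices $p$, $a^\star$ and $a^\square$ occur in the theorem as first arguments, so they have rows in $ri(\Omega)$.

### 2.3 Known Proofs

The inequality $D(p,y)\ge D(p,a)+D(a,y)$ for the projection $a$ onto a convex set goes back to Bregman [2]. Csiszár [3] developed it for Kullback–Leibler divergence.

The standard short proof has three steps. It differentiates the divergence, applies the first-order optimality condition at $a$, and converts the resulting inner product into divergences by the three-point identity. See [11, Proposition 3], [1, Proposition 4.1] and, recently, [6]. Equality on affine sets follows from stationarity, or from Fenchel duality [9, Theorem 7.1].

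The work closest to ours mixes the optimum with a competitor and lets the mixing weight tend to zero. This idea is due to Topsøe [15] for log-loss, and Grünwald and Dawid [4] use it for general losses in their study of maximum entropy games. It is akin to Minty's device for monotone operators [8]. Dominance theorems for continuous scoring rules are also treated in [10, 11, 12]. We take the mixing idea from this literature. Our part is to reduce it to one identity that also holds for negative weights, so that it yields the inequality and the equality together.

## 3 General Adjustment

### 3.1 Unbounded and Bounded General Adjustment

The following is the main theorem of [5, Section 3.2].

**Theorem 1.** *For every Bregman divergence, predictions $p$, class distribution $\pi$ and $y\in Q^\square_\pi$,*
$$D(p,y)-D(a^\square,y)\ \ge\ D(p,a^\square)\ \ge\ D(p,a^\star)\ =\ D(p,y)-D(a^\star,y).$$
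*The final equality holds for all $y\in Q_\pi$.*

*Proof.* The middle inequality holds because $Q^\square_\pi\subseteq Q_\pi$.

Let $a$ be either $a^\square$ or $a^\star$, and put $b=a+t(y-a)$. For small $|t|$ the rows of $b$ remain in $ri(\Omega)$. The matrix $b$ is a competitor of $a$ for small $t>0$. If $a=a^\star$, it is also one for small $t<0$, since $Q_\pi$ is affine. For all these $t$,
$$\boxed{\,t\,\big(G(b,y)-G(b,a)\big)=G(b,b)-G(b,a)=\big(D(p,b)-D(p,a)\big)+D(b,a)\ \ge\ 0\,}\tag{1}$$
by (A), the minimality of $a$, and (P).

Divide by $t$ and let $t\to0$, using (C). Positive $t$ gives $G(a,y)\ge G(a,a)=D(p,a)$. For $a=a^\star$, negative $t$ gives the reverse inequality as well. ∎

In words, the prediction $b$ gains at least $D(p,a)$ if the labels are $b$, and at most $D(p,a)$ if the labels are $a$. Its gain is affine in the labels, so it cannot decrease along the direction from $a$ to $b$. BGA permits a step towards $y$, which gives an inequality. UGA also permits a step away from $y$, which gives an equality.

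### 3.2 Coherence

Let $c_j$ be the one-hot vector of class $j$, and suppose that $c_1,\dots,c_k\in\Omega$. An adjustment $a$ of $p$ is *coherent* [5, 7] if, for all classes $j,j'$, the quantity
$$\big(d_\phi(a_i,c_j)-d_\phi(p_i,c_j)\big)-\big(d_\phi(a_i,c_{j'})-d_\phi(p_i,c_{j'})\big)$$
is the same for every instance $i$. In [5], coherence is obtained from the Lagrange multipliers. It also follows from Theorem 1.

**Corollary 2.** *The adjustment $a^\star$ is coherent. It is the only $a\in Q_\pi$ satisfying $D(p,y)=D(p,a)+D(a,y)$ for all $y\in Q_\pi$.*

The proof is in Supplement S.2.

### 3.3 Adjustment at the Boundary

If some $\pi_j$ is zero, then the adjusted predictions for log-loss lie outside $ri(\Omega)$, and Definition 1 no longer applies to them. Since (1) contains no gradients, we can work with the loss itself.

Let $f(u,j)\in(-\infty,\infty]$ be the loss of the probability vector $u$ on class $j$. We use the convention $0\cdot\infty=0$. The loss is *proper* if $\sum_j v_jf(v,j)\le\sum_j v_jf(u,j)$ for all probability vectors $u,v$. For matrices whose rows are probability vectors, put
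$$L(b,z)=\sum_{i,j}z_{ij}f(b_i,j),\qquad D(b,z)=L(b,z)-L(z,z).$$
For Brier score and log-loss, this $D$ is the total squared Euclidean distance and the total Kullback–Leibler divergence, respectively.

**Theorem 3.** *Let $f$ be proper and continuous in $u$, with values in $(-\infty,\infty]$, and let all $f(p_i,j)$ be finite. Then $D(p,\cdot)$ attains its minimum on $Q^\square_\pi$. Every minimiser $a$ satisfies*
$$L(p,y)-L(a,y)\ \ge\ D(p,a)\qquad\text{for all }y\in Q^\square_\pi,$$
*with equality if $a_{ij}>0$ whenever $y_{ij}>0$.*

The proof, in Supplement S.3, is again (1). It needs neither strict properness nor a representation of $f$ as a Bregman divergence.

For log-loss, the inequality makes $L(a,y)$ finite, which forces $a_{ij}>0$ whenever $y_{ij}>0$. Equality therefore always holds. Since UGA and BGA coincide for log-loss, the whole chain of Theorem 1 remains true when some classes are absent.

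## 4 Examples

Both examples have $n=k=2$. We describe a matrix by its first column.

*The domain.* Take Brier score with $\Omega=\mathbb R^2$, and let $p=(0.1,0.7)$, $\pi_1=0.2$ and $y=(0.4,0)$. Then $a^\star=(-0.1,0.5)$ and $a^\square=(0,0.4)$, and Theorem 1 reads
$$0.52\ge0.20\ge0.16=0.16 .$$
If $\Omega$ is shrunk to the probability simplex, UGA returns the boundary point $(0,0.4)$. The step with $t<0$ is then unavailable, and the equality fails for the continuously extended loss, since $0.52\ne0.20$. So the domain convention for $a^\star$ cannot be dropped.

*Continuity.* Consider the squared error of the class-1 probability $x$, plus the 0-1 loss of the rule that chooses class 1 when $x>\frac12$. This loss is strictly proper but discontinuous. Let $p=(\frac12,\frac14)$ and $\pi_1=\frac12$. The total loss of $p$ is $\frac{21}{16}$ on the labels $(1,0)$ and $\frac{29}{16}$ on the labels $(0,1)$.

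Every adjusted prediction has the form $(x,1-x)$. If $x=\frac12$, it loses $\frac{24}{16}$ on $(1,0)$. Otherwise it misclassifies both instances under one of the two labellings and loses at least $2$ there. In each case it is worse than $p$ on some labelling with class distribution $\pi$.

Hence no adjustment procedure has a guarantee for this loss. The description of BGA in [5] as working for each proper loss thus needs a regularity assumption such as (C). Schervish, Seidenfeld and Kadane [14] identified the same kind of obstruction for incoherent forecasts.

## 5 Conclusion

The guarantees for UGA and BGA are the two signs of $t$ in (1). This line replaces the four lemmas and both multiplier calculations of [5]. It also replaces the three steps of the standard Pythagorean proof, and its only analytic input is continuity of the loss.

The standard proof is itself short, and the mixing idea is classical. Relative to them, the simplification lies in the number of ingredients and cases rather than in length or in a new mechanism. One argument covers the inequality, the equality and the boundary.

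## Supplemental Material

### S.1 Continuity Along a Line

This is an alternative to citing [13]. With $b=a+t(y-a)$, the function $h(t)=\sum_i\phi(b_i)$ is convex, and it is differentiable near $0$. By Definition 1,
$$D(b,a)=h(0)-h(t)+t\,h'(t),\qquad D(b,y)=h(1)-h(t)-(1-t)\,h'(t).$$
By convexity, $h'(t)$ lies between $h'(0)$ and $(h(2t)-h(t))/t$. As $t\to0$, this quotient tends to $2h'(0)-h'(0)=h'(0)$. Hence $D(b,a)\to0$ and $D(b,y)\to D(a,y)$. ∎

### S.2 Proof of Corollary 2

Let $g_i(v)=d_\phi(p_i,v)-d_\phi(a^\star_i,v)$, which is affine in $v$. Fix instances $i\ne i'$ and classes $j,j'$. Form $y$ from $a^\star$ by adding $\varepsilon(c_j-c_{j'})$ to row $i$ and subtracting it from row $i'$. For small $\varepsilon>0$, the matrix $y$ lies in $Q_\pi$ and has rows in $\Omega$. Theorem 1 gives
$$0=G(a^\star,y)-G(a^\star,a^\star)=\varepsilon\Big[\big(g_i(c_j)-g_i(c_{j'})\big)-\big(g_{i'}(c_j)-g_{i'}(c_{j'})\big)\Big],$$
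which is coherence.

By Theorem 1, $a^\star$ satisfies the decomposition. If $a\in Q_\pi$ does too, then $D(p,a^\star)=D(p,a)+D(a,a^\star)$. Minimality of $a^\star$ forces $D(a,a^\star)=0$, so $a=a^\star$ by strict convexity. ∎

### S.3 Proof of Theorem 3

Properness gives $L(z,z)\le L(p,z)<\infty$ for every $z$. So $D$ is well defined and satisfies (P), and $f(z_i,j)$ is finite whenever $z_{ij}>0$.

*Existence.* By properness and continuity, $L(z,z)$ is the infimum of $L(b,z)$ over prediction matrices $b$ with positive entries. Each such $L(b,\cdot)$ is finite and linear, so $z\mapsto L(z,z)$ is upper semicontinuous. Hence $D(p,\cdot)$ is lower semicontinuous and attains its minimum on the non-empty compact set $Q^\square_\pi$.

*The guarantee.* Here $G(b,z)=L(p,z)-L(b,z)$. Put $b=a+t(y-a)$ with $0<t<1$. If $a_{ij}>0$ whenever $y_{ij}>0$, allow small $t<0$ as well. In both cases $b\in Q^\square_\pi$, and $b_{ij}>0$ wherever $a_{ij}$ or $y_{ij}$ is positive. So $L(b,a)$ and $L(b,y)$ are finite, and
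$$L(b,b)=(1-t)L(b,a)+tL(b,y).$$
Therefore (1) holds.

As $t\to0$, continuity gives $G(b,a)\to D(p,a)$ and $G(b,y)\to G(a,y)\in[-\infty,\infty)$. Positive $t$ yields $G(a,y)\ge D(p,a)$. Negative $t$, when allowed, yields the reverse inequality. ∎
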